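# Counting Degree Matrices of Graph Colorings with Three or More Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the asymptotic number of degree matrices of edge-colorings of $K_n$ in a fixed number $k\ge3$ of colors. Every such matrix has row sums $n-1$ and even column sums, and it is NP-hard to decide whether a matrix of this kind comes from a coloring. We show that: (1) almost all nonnegative integer matrices satisfying these two conditions are degree matrices, in contrast with the case of two colors; (2) the proportion of exceptions is asymptotic to an explicit constant times $n^{2-k}$, which is $24/n$ for three colors; and (3) for three colors, requiring every column to be graphical lowers this proportion to $(48+o(1))/n^2$. We also count degree matrices asymptotically modulo permutations of vertices and colors.

## 1 Introduction

This paper counts the degree matrices of edge-colorings of complete graphs. The degree matrix of a $k$-coloring of the edges of $K_n$ records the degree of each vertex in each color. Codish, Frank, Itzhakov and Miller [5] use these matrices as an abstraction in the search for Ramsey colorings, an approach that later led them to prove $R(4,3,3)=30$ [6]. They list a superset of the degree matrices of the solutions and solve one subproblem per matrix. Apart from restrictions specific to the Ramsey problem, a matrix is listed when its rows sum to $n-1$ and each column is graphical, that is, is the degree sequence of a simple graph. We call this the *column test*.

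We ask how large this abstraction is. How many degree matrices are there, and how often does the column test admit a matrix that represents no coloring at all?

For two colors the column test is exact, and it is selective. Balister, Donderwinkel, Groenland, Johnston and Scott [2] proved that there are $(c+o(1))4^n/n^{3/4}$ non-increasing graphical sequences of length $n$, for a constant $c>0$. This is only a $\Theta(n^{-1/4})$ fraction of the non-increasing sequences with entries between $0$ and $n-1$. For three colors, Dürr, Guiñez and Matamala [8] proved that recognizing degree matrices is NP-hard. So a count cannot be expected to start from a criterion like that of Erdős and Gallai.

We show that for every fixed $k\ge3$, parity is almost always the only obstacle. Let $N=\binom{n+k-2}{k-1}$ be the number of possible rows. The number of degree matrices, with labeled vertices and colors, is

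$$2^{1-k}N^n\left(1-\frac{\lambda_k+o(1)}{n^{k-2}}\right),$$

where $\lambda_k$ is explicit, with $\lambda_3=24$ and $\lambda_4=504$ (Theorem 2). Among labeled matrices passing the column test, the proportion that are not degree matrices is asymptotically $48/n^2$ for $k=3$, and an explicit constant times $n^{2-k}$ for $k\ge4$ (Theorem 3). Modulo permutations of rows and columns, which is the equivalence used in [5], the number of degree matrices is asymptotic to $\frac{2^{1-k}}{k!}\binom{N+n-1}{n}$ (Theorem 4).

All three counts follow from one structural result (Theorem 1). Call an edge *tight* if every color has small prescribed degree at one of its ends. Outside a superpolynomially small fraction of matrices, a realization exists whenever the column sums are even and the tight edges can be colored without exceeding any prescribed degree. To prove this we construct a random coloring in which the degree vector of each vertex is exactly uniform, and then correct it to match a random matrix.

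Earlier sufficient conditions for realizability concern matrices with special structure. These include forests [3], an almost regular color [10], small degrees in all but one color [7], and half-regular bipartite colorings [1]. They do not apply to a uniformly random matrix, in which every column has entries from near $0$ to near $n$. The closest result in spirit is due to Christo and Michelen [4], who show that a random integer partition is with high probability the degree sequence of a 3-uniform hypergraph. Our proof borrows two standard ideas: sampling a graph from a kernel [11], and switching along alternating paths, as in the classical theory of degree sequences [9]. For two colors our kernel is the familiar random threshold rule. Montgomery, Pokrovskiy and Sudakov [12] use that rule, followed by a degree correction, to find subgraphs with nearly uniform degree distribution.

## 2 Preliminaries

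Throughout, $k\ge3$ is fixed and $n$ is sufficiently large. Implicit constants may depend on $k$. We write $[n]=\{1,\dots,n\}$. An event is *negligible* if its probability is $n^{-\omega(1)}$.

**Definition 1 (table, candidate, degree matrix).** A *row* is a vector of $k$ nonnegative integers with sum $n-1$, and a *table* is a matrix consisting of $n$ rows. A *candidate* is a table with even column sums. For a coloring $\kappa\colon E(K_n)\to[k]$, the *degree matrix* $\alpha(\kappa)$ has as its $(v,c)$ entry the number of edges of color $c$ at $v$.

There are $N=\binom{n+k-2}{k-1}$ rows, and every degree matrix is a candidate. A *random table* has independent uniform rows.

We fix the parameters

$$\ell=\lceil\ln n\rceil,\qquad \tau=\lceil(\ln n)^{1/4}\rceil,\qquad \Lambda=\lceil e^{\sqrt{\ln n}}\rceil .$$

They satisfy $\ell^{k\tau+5}\le\Lambda$ and $\Lambda^\tau=n^{o(1)}$. For a table $M$, put

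$$J_v=\{c: M_{v,c}<\Lambda\},\qquad S=\{v:|J_v|\ge1\},\qquad Y=\{v:|J_v|\ge2\}.$$

Since rows sum to $n-1$, we always have $|J_v|\le k-1$. The *weight* of $M$ is $w=\sum_{v\in Y}(|J_v|-1)$.

**Definition 2 (tight edge, local feasibility).** Let $h(uv)=\max_c\min(M_{u,c},M_{v,c})$. The edge $uv$ is *tight* if $h(uv)<\Lambda$, that is, if $J_u\cup J_v=[k]$. The table $M$ is *locally feasible* if its tight edges can be colored so that, for all $v$ and $c$, at most $M_{v,c}$ tight edges at $v$ have color $c$.

Every degree matrix is locally feasible. A tight edge has both ends in $S$ and, because $k\ge3$, at least one end in $Y$.

**Definition 3 (tame table).** A table is *tame* if $w\le\tau$ and, for every integer $L$ with $\ell^2\le L\le\Lambda$, at most $2k^2L$ rows have an entry below $L$.

In a tame table $|Y|\le\tau$ and $|S|\le2k^2\Lambda$, and at most $2k^2\ell^2\le\Lambda/2$ rows contain a zero.

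We use the following form of the Chernoff bound. If $Z$ is a sum of independent indicators, $H\ge\mathbb EZ$ and $0<\delta\le1$, then

$$\Pr(|Z-\mathbb EZ|\ge\delta H)\le2e^{-\delta^2H/3}.\tag{1}$$

**Lemma 1 (small entries are rare).** *A random table satisfies $\Pr(w\ge t)=O((\Lambda^2/n)^t)$, uniformly in $t\ge0$. It is tame outside a negligible event.*

*Proof.* Prescribing $j\le k-1$ entries of a row leaves at most $n^{k-1-j}$ choices. Hence $\Pr(|J_v|=j)=O((\Lambda/n)^j)$. With $\theta=n/\Lambda^2$, independence gives

$$\mathbb E\,\theta^{w}\le\exp\Big(n\sum_{j=2}^{k-1}O\big((\Lambda/n)^j\big)\theta^{j-1}\Big)=\exp\Big(\sum_{j=2}^{k-1}O(\Lambda^{2-j})\Big)=O(1).$$

Markov's inequality proves the first claim. In particular, the event $w>\tau$ is negligible.

The most likely value of an entry is $0$, and it has probability

$$p=\frac{k-1}{n+k-2}\le\frac kn .$$

So the number of rows with an entry below $L$ is binomial with mean at most $k^2L$. Apply (1) with $H=k^2L$ and $\delta=1$, and sum over $L$. ∎

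**Lemma 2 (parity).** *Let $E$ be an event determined by $S$ and the rows indexed by $S$. For a random table $M$,*

$$\big|\Pr(E\text{ holds and }M\text{ is a candidate})-2^{1-k}\Pr(E)\big|\le n^{-\omega(1)} .$$

*Proof.* Condition on $S$ and its rows. By Lemma 1 we may assume $|S|\le n/2$. The other rows are independent and uniform among the rows with all entries at least $\Lambda$.

There are $2^{k-1}$ parity patterns with sum congruent to $n-1$. Each is taken by $(1+o(1))(n/2)^{k-1}/(k-1)!$ of these rows, so the pattern of such a row $r$ is asymptotically uniform. Thus $|\mathbb E(-1)^{\sum_{c\in I}r_c}|\le1/2$ for every nonempty proper subset $I\subset[k]$.

The indicator of being a candidate is

$$2^{-k}\sum_{I\subseteq[k]}(-1)^{\sum_v\sum_{c\in I}M_{v,c}}.$$

The terms for $I=\emptyset$ and $I=[k]$ equal $1$, since $n(n-1)$ is even. Every other term has conditional expectation at most $2^{-n/2}$ in absolute value. ∎

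## 3 Random Colorings with Uniform Degrees

This section provides the two tools for constructing a coloring. The first is a rule for coloring an edge at random from labels at its ends, so that a vertex with label $x$ sees the colors in expected proportions $x$. Let $\Delta_j=\{x\in\mathbb R_{>0}^j:\sum_c x_c=1\}$, with uniform probability measure $\mu_j$.

**Lemma 3 (a kernel on the simplex).** *There is a measurable map $W$ from $\Delta_k\times\Delta_k$ to the probability vectors on $[k]$ such that, for all $x,y\in\Delta_k$ and $c\in[k]$,*

$$W(x,y)=W(y,x),\qquad \int W_c(x,z)\,d\mu_k(z)=x_c,\qquad W_c(x,y)\ge\frac{x_cy_c}{k}.$$

*Proof.* For $m\ge1$ and $s,t\in(0,1)$, define

$$f_m(s,t)=\begin{cases}\left(1-\dfrac{st}{(1-s)(1-t)}\right)^{m-1}&\text{if }s+t<1,\\[2mm]0&\text{otherwise.}\end{cases}$$

This function is symmetric, with values in $[0,1]$. Since $(1-s)(1-t)-st=1-s-t$,

$$\int_0^1f_m(s,t)\,m(1-t)^{m-1}dt=\int_0^{1-s}\frac{m(1-s-t)^{m-1}}{(1-s)^{m-1}}\,dt=1-s.\tag{2}$$

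Moreover, $f_m(s,t)\le1-st$ when $m\ge2$.

We construct maps $W^{(j)}$ on $\Delta_j\times\Delta_j$ with the first two properties by induction, starting from $W^{(1)}=1$. For $j\ge2$ and $a\in[j]$, write $x'=(x_c/(1-x_a))_{c\ne a}$ and define $y'$ similarly. Put

$$W^{j,a}_a(x,y)=1-f_{j-1}(x_a,y_a),\qquad W^{j,a}_c(x,y)=f_{j-1}(x_a,y_a)\,W^{(j-1)}_c(x',y')\quad(c\ne a).$$

This is a probability vector, symmetric in $x$ and $y$.

Under $\mu_j$, the coordinate $y_a$ has density $(j-1)(1-t)^{j-2}$, and $y'$ is independent of $y_a$ with law $\mu_{j-1}$. By (2) and induction, the integral over $y$ of coordinate $a$ is $x_a$, and that of coordinate $c\ne a$ is $(1-x_a)x'_c=x_c$.

Set $W^{(j)}=\frac1j\sum_aW^{j,a}$ and $W=W^{(k)}$. As $k-1\ge2$, the summand $a=c$ gives $W_c(x,y)\ge x_cy_c/k$. ∎

The second tool removes small errors in the degrees of a well-mixed coloring.

**Definition 4 (rich coloring).** A $k$-coloring $\kappa$ of $K_m$ is *$\gamma$-rich* if, for all distinct vertices $u,v$ and all colors $a,b$, at least $\gamma m$ other vertices $z$ satisfy $\kappa(uz)=a$ and $\kappa(vz)=b$.

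**Lemma 4 (correcting a rich coloring).** *For every $\gamma>0$ there is $\eta>0$ such that the following holds for large $m$. Let $\kappa$ be a $\gamma$-rich coloring of $K_m$. Let $D$ be an $m\times k$ integer matrix with row sums $m-1$ and even column sums. If each entry of $D-\alpha(\kappa)$ has absolute value at most $\eta m$, then $D$ is a degree matrix.*

*Proof.* We modify $\kappa$, writing $e_{v,c}$ for the current degree of $v$ in color $c$ minus $D_{v,c}$. Each column of errors has even sum at all times. We treat $c=1,\dots,k-1$ in turn.

Suppose two vertices $u,v$ have nonzero errors in color $c$. Take a path of length two or three between them, alternating in colors $c$ and $k$. Its edge at $u$ is to have color $c$ if $e_{u,c}>0$ and color $k$ otherwise, and likewise at $v$. A *switch* exchanges the two colors along this path. It lowers $|e_{u,c}|$ and $|e_{v,c}|$ by one and changes no other error in the first $k-1$ columns.

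If only one vertex $u$ has nonzero error in color $c$, that error is even. We then make the same switch with $v=u$, along a triangle. Once the first $k-1$ columns are correct, the row sums force the last to be correct.

It remains to find the paths. There are at most $k\eta m^2$ switches, and each vertex is an end of at most $k\eta m$ of them. Call a vertex *busy* once it has been an inner vertex of at least $\sqrt\eta\,m$ switches, and never use it as an inner vertex again. At most $2k\sqrt\eta\,m$ vertices are busy. At most $2(k\eta m+\sqrt\eta\,m+1)$ edges at any vertex have been recolored.

Hence, for distinct $u,v$ and any colors $a,b$, the number of non-busy vertices currently joined to $u$ in color $a$ and to $v$ in color $b$ is at least

$$\gamma m-2k\sqrt\eta\,m-4(k\eta m+\sqrt\eta\,m+1).$$

This is at least $2$ for small $\eta$ and large $m$, which supplies the paths of length two. For a path or triangle $uzz'v$, first choose a non-busy $z\notin\{u,v\}$ with the required color on $uz$. Then apply the bound to the pair $z,v$ to choose $z'\ne u$. ∎

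## 4 Realizing Degree Matrices from Local Colorings

We now show that, apart from parity, the tight edges almost always decide whether a table is a degree matrix.

**Theorem 1 (local feasibility suffices).** *For fixed $k\ge3$, at most $n^{-\omega(1)}N^n$ tables are locally feasible candidates without being degree matrices.*

*Proof.* We generate a table and a coloring together. Choose independent labels $X_1,\dots,X_n$ with law $\mu_k$. Given the labels, make the following choices independently:

- each row $M_v$ is multinomial, with $n-1$ trials and probabilities $X_v$;
- each edge $uv$ receives a color $\kappa_0(uv)$ with law $W(X_u,X_v)$.

By the Dirichlet integral, every row $r$ has probability

$$\Pr(M_v=r)=\frac{(n-1)!}{\prod_c r_c!}\cdot\frac{(k-1)!\prod_c r_c!}{(n+k-2)!}=\frac1N.$$

So $M$ is a random table.

Define the *core* $U=\{v:X_{v,c}\ge1/(2k)\text{ for all }c\}$. Each vertex lies in $U$ with probability $\beta=2^{1-k}$. We claim that there are constants $\varepsilon,\gamma>0$ such that the following hold outside a negligible event.

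- **(P1)** $|\alpha(\kappa_0)_{v,c}-M_{v,c}|\le4\max(M_{v,c},\ell^4)/\ell$ for all $v,c$.
- **(P2)** If $M_{v,c}\ge\ell^4$, then $v$ has at least $\varepsilon M_{v,c}$ edges of color $c$ to $U$.
- **(P3)** $|U|\ge\beta n/2$, the restriction of $\kappa_0$ to $U$ is $\gamma$-rich, and $U\cap S=\emptyset$.
- **(P4)** $M$ is tame.

To see this, condition on $X_v$ alone. By Lemma 3, both $M_{v,c}$ and $\alpha(\kappa_0)_{v,c}$ are binomial with mean $\nu=(n-1)X_{v,c}$. Put $H=\max(\nu,\ell^4)$. By (1), both are within $H/\ell$ of $\nu$ outside a negligible event. In that case $H\le2\max(M_{v,c},\ell^4)$, which gives (P1). It also gives $\nu\ge M_{v,c}/2$ whenever $M_{v,c}\ge\ell^4$.

The number of edges of color $c$ from $v$ to $U$ is binomial with mean at least $\beta\nu/(2k^2)$. If $\nu\ge\ell^4/2$, it is at least half its mean outside a negligible event. This gives (P2) with $\varepsilon=\beta/(8k^2)$.

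Given the labels of two core vertices, each other vertex independently lies in $U$ and is joined to them in two prescribed colors with probability at least $\beta/(4k^3)^2$. So (1) gives the richness of $U$, as well as its size. The concentration of $M_{v,c}$ shows that core rows have all entries at least $n/(3k)$. This proves (P3), and (P4) is Lemma 1.

Fix an outcome satisfying (P1)–(P4) in which $M$ is a locally feasible candidate. Fix also a coloring of the tight edges as in Definition 2. It suffices to turn $\kappa_0$ into a coloring with degree matrix $M$. We do so in three steps.

**Step 1: respecting the small entries.** The rows in $Y$ have at most $k\tau$ entries in total. So one of the intervals $[\ell^i,\ell^{i+1})$, $4\le i\le k\tau+4$, contains none of them. Write this interval as $[L,\ell L)$. Then $L\ge\ell^4$ and $\ell L\le\Lambda$.

Obtain $\kappa_1$ from $\kappa_0$ by two rules.

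1. If $h(uv)<L$, then $uv$ is tight. Give it its color in the fixed coloring of the tight edges.
2. If $h(uv)\ge L$ but the color $c=\kappa_0(uv)$ has $\min(M_{u,c},M_{v,c})<L$, give $uv$ a color attaining the maximum in $h(uv)$.

These rules apply to $O(L)$ edges at any vertex $v$. Indeed, let $T$ be the set of vertices with an entry below $L$, so that $|T|=O(L)$ by (P4). An edge under rule 1 has both ends in $T$. An edge $uv$ under rule 2 with $u\notin T$ has an original color $c$ with $M_{v,c}<L$, and (P1) allows only $O(L)$ such edges.

We claim that

$$\alpha(\kappa_1)_{v,c}\le\begin{cases}M_{v,c}&\text{if }M_{v,c}<L,\\ (1+O(1/\ell))\,M_{v,c}&\text{if }M_{v,c}\ge L.\end{cases}\tag{3}$$

If $M_{v,c}<L$, every edge of color $c$ at $v$ falls under rule 1, so the bound is local feasibility. If $M_{v,c}\ge\ell L$, the bound follows from (P1) and the estimate $O(L)$ above.

In the remaining case $L\le M_{v,c}<\ell L$, the choice of $L$ gives $v\notin Y$. An edge $uv$ that receives color $c$ by either rule has $h(uv)\le M_{v,c}<\Lambda$. It is therefore tight, so $u\in Y$. There are at most $\tau\le L/\ell$ such edges, and (3) again follows from (P1).

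Since $U\cap S=\emptyset$, the rules change no edge inside $U$. They also change no edge of color $c$ from $v$ to $U$ when $M_{v,c}\ge L$. Finally, the rows of $\alpha(\kappa_1)-M$ indexed by $U$ have entries $O(n/\ell+L)=O(n/\ell)$.

**Step 2: correcting the vertices outside the core.** Suppose $v\notin U$ has a surplus $s=\alpha(\kappa_1)_{v,c}-M_{v,c}>0$ in color $c$. By (3), $M_{v,c}\ge L$ and $s=O(M_{v,c}/\ell)$. By (P2) and Step 1, there are at least $\varepsilon M_{v,c}$ edges of color $c$ from $v$ to $U$. Select $s$ of them uniformly at random, independently for all such pairs $(v,c)$.

The total surplus at $v$ equals its total deficit. So we can recolor the selected edges at $v$ to make its degrees exactly $M_v$. This affects no other vertex outside $U$.

Each edge is selected with probability $O(1/\ell)$, and the edges at a fixed core vertex are selected independently. By (1), some choice selects only $O(n/\ell)$ edges at every core vertex. Let $\kappa_2$ be the resulting coloring. Then $M-\alpha(\kappa_2)$ vanishes outside $U$ and has entries $O(n/\ell)$ on $U$.

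**Step 3: correcting the core.** Let $D$ be obtained by adding to $\alpha(\kappa_2|_U)$ the rows of $M-\alpha(\kappa_2)$ indexed by $U$. Its row sums are $|U|-1$. Its column sums are even, because $M$ is a candidate and $M-\alpha(\kappa_2)$ vanishes outside $U$.

The coloring $\kappa_2|_U=\kappa_0|_U$ is $\gamma$-rich, and $O(n/\ell)=o(|U|)$. By Lemma 4, some coloring of the edges inside $U$ has degree matrix $D$. Substituting it into $\kappa_2$ gives a coloring with degree matrix $M$. ∎

The theorem yields an over-approximation of the set of degree matrices that is almost exact.

**Corollary 1.** *For fixed $k\ge3$ there is a deterministic polynomial-time test that accepts every degree matrix, and such that at most an $n^{-\omega(1)}$ fraction of the accepted tables are not degree matrices.*

*Proof.* Reject a table if it is not a candidate, or if it is tame and not locally feasible. Accept it otherwise. By Theorem 1 and Lemma 1, wrong acceptance is negligible. A table of weight zero has no tight edge, so Lemmas 1 and 2 show that a random table is accepted with probability $2^{1-k}+o(1)$. This proves the stated accuracy.

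To decide local feasibility of a tame table, try the at most $k^{\tau^2}=n^{o(1)}$ colorings of the tight edges inside $Y$. Then process the vertices of $S\setminus Y$ one at a time by dynamic programming, recording the color degrees used so far at the vertices of $Y$. There are at most $(|S|+1)^{k\tau}=n^{o(1)}$ states, and at most $k^\tau$ choices for each processed vertex. ∎

## 5 Counting Degree Matrices with Obstructions

We next identify the most likely ways for local feasibility to fail. Define

$$A_k=k!\sum_{j=1}^{k-1}\binom{k-2}{j-1}\frac{(k-1)^j}{j!},\qquad B_k=\frac{((k-1)!)^2}{2}\sum_{s=2}^{k-2}\frac{\binom ks}{(s-1)!\,(k-s-1)!},$$

and $\lambda_k=A_k+B_k$. Table 1 gives the first values.

| $k$ | $A_k$ | $B_k$ | $\lambda_k$ |
|---|---|---|---|
| 3 | 24 | 0 | 24 |
| 4 | 396 | 108 | 504 |
| 5 | 8480 | 2880 | 11360 |

**Table 1.** The constants in Theorems 2 and 3.

**Theorem 2 (the number of degree matrices).** *For fixed $k\ge3$, the number of $n\times k$ degree matrices is*

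$$2^{1-k}\binom{n+k-2}{k-1}^{n}\Big(1-\lambda_k\,n^{2-k}+O\big(n^{1-k+o(1)}\big)\Big).$$

The proof occupies the rest of this section. The two parts of $\lambda_k$ come from two kinds of obstruction.

**Definition 5 (obstructions of types A and B).** An obstruction of *type A* is a pair $(u,c)$ such that more than $n-1-M_{u,c}$ vertices $v\ne u$ have $M_{v,c}=0$. An obstruction of *type B* is an unordered pair of vertices whose rows have complementary supports in $[k]$, each of size at least two. We denote their numbers by $Q_A$ and $Q_B$.

A type A obstruction makes column $c$ non-graphical. A type B obstruction leaves no color for the edge between its two vertices.

In a tame table, a type A obstruction $(u,c)$ has $n-1-M_{u,c}<\Lambda/2$, so $J_u=[k]\setminus\{c\}$. The vertices named in either type of obstruction therefore lie in $Y$.

**Lemma 5 (obstructions of least weight).** *Let $M$ be tame with $w\le k-2$. Then $Q_A+Q_B\le1$, and $M$ is locally feasible if and only if $Q_A+Q_B=0$.*

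*Proof.* Either obstruction prevents local feasibility. For type B, the edge with no available color is tight. For type A, the edges from $u$ to the zeros of column $c$ are tight, and they outnumber the sum of the other entries of $M_u$.

If there is no tight edge, the lemma follows. Otherwise take a tight edge $uv$ with $|J_u|\ge|J_v|$. Its ends contribute $|J_u|+|J_v|-2\ge k-2$ to the weight. Hence $J_u$ and $J_v$ partition $[k]$, and $Y\subseteq\{u,v\}$.

Suppose $|J_v|\ge2$. No set $J_z$ has size $k-1$, so $uv$ is the only tight edge and $Q_A=0$. The table is locally feasible unless $M_u$ and $M_v$ have disjoint supports. These supports contain $J_v$ and $J_u$, respectively. So they are disjoint exactly when $\{u,v\}$ is an obstruction of type B, and no other pair can be one.

Suppose $J_v=\{c\}$. Then $Y=\{u\}$, and the only possible obstruction is $(u,c)$. The tight edges are the edges $uz$ with $J_z=\{c\}$. Give color $c$ to those with $M_{z,c}\ge1$. This is allowed at $u$, since $M_{u,c}\ge n-1-k\Lambda\ge|S|$. For each remaining edge $uz$, every color other than $c$ is allowed at $z$. The vertex $u$ has room for all these edges exactly when $(u,c)$ is not an obstruction. ∎

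**Lemma 6 (expected numbers of obstructions).** *For a random table,*

$$\mathbb EQ_A=(A_k+O(1/n))\,n^{2-k},\qquad \mathbb EQ_B=(B_k+O(1/n))\,n^{2-k}.$$

*Proof.* Fix $(u,c)$. The number $Z$ of zeros in column $c$ outside row $u$ is binomial with parameters $n-1$ and $p$. Given $Z$, the number of choices of $M_u$ with $n-1-M_{u,c}<Z$ is

$$\binom{Z+k-2}{k-1}=\sum_{j=1}^{k-1}\binom{k-2}{j-1}\binom Zj .$$

Also $\mathbb E\binom Zj=\binom{n-1}jp^j=(k-1)^j/j!+O(1/n)$. Multiplying by $kn/N=(k!+O(1/n))\,n^{2-k}$ proves the first formula.

There are $\binom{n-2}{s-1}$ rows with a given support of size $s$. Hence

$$\mathbb EQ_B=\frac{\binom n2}{N^2}\sum_{s=2}^{k-2}\binom ks\binom{n-2}{s-1}\binom{n-2}{k-s-1},$$

which gives the second formula. ∎

*Proof of Theorem 2.* Let $G_j$ be the event that $M$ is tame and $w\le j$. For fixed $j$, Lemma 1 shows that $G_j$ fails with probability at most $n^{-j-1+o(1)}$.

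Consider a count $Q$ with the following properties:

- $Q=O(n^2)$ on all tables;
- on tame tables, $Q\le(k\tau)^2$ and $Q$ is determined by $S$ and its rows;
- $Q\le1$ on $G_j$.

Then

$$0\le\mathbb EQ-\Pr(G_j,\ Q=1)\le(k\tau)^2\Pr(w>j)+O(n^2)\Pr(M\text{ is not tame})\le n^{-j-1+o(1)}.$$

The event $G_j$ is also determined by $S$ and its rows. So Lemma 2 gives

$$\Pr(G_j,\ Q=1\mid M\text{ is a candidate})=\mathbb EQ+O\big(n^{-j-1+o(1)}\big).\tag{4}$$

Take $j=k-2$ and $Q=Q_A+Q_B$. By Theorem 1 and Lemma 5, outside a negligible event, a candidate in $G_{k-2}$ fails to be a degree matrix exactly when $Q=1$. By (4) and Lemma 6, the proportion of candidates that are not degree matrices is $\lambda_kn^{2-k}+O(n^{1-k+o(1)})$. By Lemma 2, the number of candidates is $(2^{1-k}\pm n^{-\omega(1)})N^n$. ∎

## 6 Measuring the Column Test

The column test detects obstructions of type A. For $k\ge4$ it misses almost all obstructions of type B. For $k=3$ there are none of these, and its error comes from a rarer configuration.

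**Theorem 3 (the error of the column test).** *Fix $k\ge3$. Among tables all of whose columns are graphical, the proportion that are not degree matrices is*

$$\frac{48+o(1)}{n^2}\quad\text{if }k=3,\qquad\qquad\frac{B_k+o(1)}{n^{k-2}}\quad\text{if }k\ge4.$$

We first describe the configuration for three colors.

**Definition 6 (obstruction of type C, shift).** Let $k=3$. Given distinct vertices $u,v$, let $Z_c$ be the number of zeros in column $c$ outside rows $u$ and $v$. An obstruction of *type C* is a set $\{(u,a),(v,b)\}$ with $a\ne b$ such that

$$M_{u,a}=n-1-Z_a,\qquad M_{v,b}=n-1-Z_b,\qquad M_{v,a}\ge1,\qquad M_{u,b}\ge1.$$

We denote their number by $Q_C$. For any $k$, a *shift* moves two units from one entry of a row to another entry of the same row, keeping all entries nonnegative.

In a type C obstruction, $u$ must be joined in color $a$ to every other vertex with a positive entry in column $a$, including $v$. Likewise $v$ must be joined to $u$ in color $b$. So the table is not a degree matrix.

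In a tame table such an obstruction has $J_u=[3]\setminus\{a\}$ and $J_v=[3]\setminus\{b\}$. In particular, $u,v\in Y$.

**Lemma 7 (three colors and weight two).** *Let $k=3$, and let $M$ be tame with $w\le2$.*

*(a) If all columns are graphical and $Q_C=0$, then $M$ is locally feasible.*

*(b) If $Q_C\ge1$, then $Q_C=1$, and for each column there is a shift that leaves this column unchanged and gives a locally feasible table.*

*Proof.* If $w\le1$, then $Q_C=0$ and (a) follows from Lemma 5. Otherwise $Y=\{u,v\}$. Let $a$ be the unique color outside $J_u$, and $b$ the unique color outside $J_v$.

Suppose $a=b$. Then $Q_C=0$, and the tight edges join $u$ or $v$ to vertices $z$ with $J_z=\{a\}$. For (a), take a graph realizing column $a$ and give color $a$ to the tight edges in this graph. At most $n-1-M_{u,a}$ tight edges remain at $u$, so they can be distributed among its other two colors. The same holds at $v$. Each $z$ has only two tight edges, and its entries in those colors are at least $\Lambda$. Thus $M$ is locally feasible.

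Now suppose $a\ne b$, and let $g$ be the third color. Put

$$\sigma_u=n-1-M_{u,a}-Z_a,\qquad\sigma_v=n-1-M_{v,b}-Z_b.$$

Apart from $uv$, the tight edges are the edges $uz$ with $J_z=\{a\}$ and the edges $vz$ with $J_z=\{b\}$. As in Lemma 5, give these color $a$ or $b$, respectively, whenever the corresponding entry of $M_z$ is positive. This leaves $Z_a$ edges at $u$ that may take either color other than $a$, and $Z_b$ edges at $v$ that may take either color other than $b$. Consequently $M$ is locally feasible in each of the following cases:

1. $\sigma_u\ge0$, $\sigma_v\ge1$ and $M_{v,a}\ge1$, by giving $uv$ color $a$;
2. $\sigma_v\ge0$, $\sigma_u\ge1$ and $M_{u,b}\ge1$, by giving $uv$ color $b$;
3. $\sigma_u,\sigma_v\ge1$ and $M_{u,g},M_{v,g}\ge1$, by giving $uv$ color $g$.

For (a), graphical columns exclude obstructions of type A. So $\sigma_u\ge0$, with strict inequality if $M_{v,a}=0$, and symmetrically for $v$. If $\sigma_u=\sigma_v=0$, we would have an obstruction of type C. Hence we may assume $\sigma_v\ge1$.

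If $M_{v,a}\ge1$, case 1 applies. Otherwise $\sigma_u\ge1$, and case 2 applies unless $M_{u,b}=0$. When $M_{v,a}=M_{u,b}=0$, we have $M_{u,g}\ge\sigma_u\ge1$ and $M_{v,g}\ge\sigma_v\ge1$, so case 3 applies.

For (b), the only possible obstruction of type C is $\{(u,a),(v,b)\}$, and it has $\sigma_u=\sigma_v=0$. Shift in row $v$ from $b$ to $a$, or from $b$ to $g$. The sets $J_z$ do not change, because $Z_b+2<\Lambda$. The new value of $\sigma_v$ is $2$, so case 1 applies. These shifts preserve columns $g$ and $a$, respectively. The shift in row $u$ from $a$ to $g$ preserves column $b$ and leads to case 2. ∎

*Proof of Theorem 3.* Tables with graphical columns are candidates, and by Theorem 2 almost all candidates have graphical columns. It therefore suffices to estimate the proportion of candidates that pass the test without being degree matrices.

A shift preserves the property of being a candidate. Each table is one shift away from at most $nk^2$ tables. So the tables within one shift of the exceptional set in Theorem 1 form a negligible set, and we discard them. For any remaining candidate, a column is graphical if some shift preserving it gives a locally feasible table, because the shifted table is then a degree matrix.

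Let $k\ge4$, and consider a remaining candidate in $G_{k-2}$. If it passes the test and is not a degree matrix, then $Q_B=1$ by Lemma 5.

Conversely, let $\{u,v\}$ be an obstruction of type B, and suppose that all positive entries of its two rows are at least $\Lambda+2$. Given a column $c$, choose $a\ne c$ in the support of $M_u$ and $b\ne c$ in the support of $M_v$. Shift in row $u$ from $a$ to $b$. The sets $J_z$ do not change, and the only tight edge $uv$ can now take color $b$. Hence every column is graphical.

For a given support of size $s\ge2$, only $O(\Lambda n^{s-2})$ rows have a positive entry below $\Lambda+2$. By the count in Lemma 6, the obstructions just omitted have total probability $O(\Lambda n^{1-k})$. Applying (4) with $j=k-2$ and $Q=Q_B$ proves the theorem for $k\ge4$.

Let $k=3$. By Lemma 7, a remaining candidate in $G_2$ passes the test without being a degree matrix exactly when $Q_C=1$. There are $3n(n-1)$ sets $\{(u,a),(v,b)\}$. Given the other rows, exactly $Z_a$ choices of $M_u$ and $Z_b$ choices of $M_v$ make such a set an obstruction.

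Here $p=2/(n+1)$ and $N=n(n+1)/2$, and exactly one row has zeros in both $a$ and $b$. Therefore

$$\mathbb EQ_C=\frac{3n(n-1)}{N^2}\,\mathbb E[Z_aZ_b]=\frac{3n(n-1)}{N^2}\Big((n-2)(n-3)p^2+\frac{n-2}{N}\Big)=\frac{48+O(1/n)}{n^2}.$$

Applying (4) with $j=2$ and $Q=Q_C$ completes the proof. ∎

## 7 Counting Degree Matrices Modulo Symmetry

A search need only consider one degree matrix from each class under permutations of rows and columns [5]. To count the classes we must allow for repeated rows, which for $k=3$ occur with probability bounded away from zero.

**Theorem 4 (the number of classes).** *For fixed $k\ge3$, the number of degree matrices modulo permutations of rows is*

$$(1+o(1))\,2^{1-k}\binom{N+n-1}{n}.$$

*Modulo permutations of both rows and columns, it is asymptotic to this number divided by $k!$. For $k=3$ the latter count is*

$$(1+o(1))\,\frac{e^2}{24\sqrt{2\pi n}}\Big(\frac{en}{2}\Big)^n .$$

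*Proof.* Draw $n$ rows from a Pólya urn: after $i$ draws, a row already drawn $m$ times is drawn next with probability $(1+m)/(N+i)$. A table in which each row $r$ occurs $m_r$ times then has probability

$$\frac{\prod_rm_r!}{N(N+1)\cdots(N+n-1)}.$$

So the multiset of rows is uniform among all $\binom{N+n-1}{n}$ multisets.

Let $R$ be $n$ minus the number of distinct rows drawn. Draw $i+1$ repeats an earlier row with probability at most $2i/N$. Hence $\mathbb ER\le n(n-1)/N\le2$. Also $\prod_rm_r!\le(R+1)!$. For every set $E$ of tables and every integer $j\ge1$, it follows that

$$\Pr\nolimits_{\mathrm{urn}}(E)\le(j+1)!\,\Pr(E)+2/j .$$

Thus an event of probability $o(1)$ for a random table also has probability $o(1)$ for the urn. By Theorem 2, this applies to being a candidate without being a degree matrix.

Given the earlier draws, the last draw has total variation distance $O(n/N)=o(1)$ from a uniform row. As in Lemma 2, its parity pattern is asymptotically uniform on the $2^{k-1}$ possibilities. Exactly one of these makes all column sums even, since the earlier rows have total $(n-1)^2\equiv n-1\pmod 2$. The urn therefore produces a candidate with probability $2^{1-k}+o(1)$. This proves the first formula.

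Let $\pi$ be a nontrivial permutation of the colors. If $\pi$ preserves the multiset of rows of a random table, then either it fixes $M_1$, or it maps $M_1$ to one of the other $n-1$ rows. These events have probabilities $O(1/n)$ and at most $n/N$, respectively. By the comparison above, all but an $o(1)$ fraction of the multisets have trivial stabilizer. This proves the second claim.

For $k=3$ we have $N^n\sim e\,(n^2/2)^n$ and

$$\binom{N+n-1}{n}=\frac{N^n}{n!}\prod_{i=0}^{n-1}\Big(1+\frac iN\Big)\sim\frac{e\,N^n}{n!}.$$

Stirling's formula gives the last claim. ∎

## 8 Conclusion

For every fixed number of colors $k\ge3$, we have counted degree matrices asymptotically, both labeled and modulo symmetry. In the labeled case we have also found the leading term of the failure probability, with and without the column test. Although recognition is NP-hard, parity and the edges among $n^{o(1)}$ vertices decide it on all but a superpolynomially small fraction of tables.

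These results concern unrestricted colorings as $n$ grows, and give no estimate for a particular Ramsey instance such as $(3,3,3;13)$. They show that for large $n$ no test that accepts all degree matrices can discard more than a vanishing fraction of the candidates. Any substantial pruning of the full set of candidates must use the constraints of the coloring problem itself. We leave open how fast $k$ may grow with $n$ while almost every candidate remains a degree matrix.
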